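\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathbf{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathbb{H}}
\newcommand{\Ra}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{A tight generalization bound for kernel similarity learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In kernel similarity learning, an embedding $h$ of bounded norm is fitted to the pairwise distances of $m$ sample points. Rabadi (2016) bounded the gap between its true error $R(h)$ and its training error $\hat R(h)$ by $O(m^{-1/2})$. We determine the worst-case gap up to absolute constants, at every level of the training error. For unit radii and fixed confidence it has order
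$$
\sqrt{\frac{\hat R(h)\log (e+1/\hat R(h))}{m}}+\frac{\log m}{m},
$$
whatever the dimensions of the feature space and the output space. The dependence on the radii and on the confidence is also optimal. The main step is a multiscale encoding of Mahalanobis distances whose length does not depend on their rank.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Data often come with a measure of how different two objects are. An experimenter may record how rarely two stimuli are confused, and a retailer how rarely two products are bought together. Given points $x_1,\dots,x_m\in\X$ and dissimilarities $\D_{ij}=d(x_i,x_j)$, similarity learning looks for a map $h$ into a Euclidean space $\Y$ with $\|h(x_i)-h(x_j)\|\approx \D_{ij}$. The map is then used on new objects. We therefore need to compare its mean squared error $R(h)$ on a fresh pair with its error $\hat R(h)$ on the sample.

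Rabadi \cite{rabadi} studied this question for linear and kernel maps of bounded norm, and gave a Rademacher bound of the form $R(h)\le\hat R(h)+O(\sqrt{\log(1/\delta)/m})$ at confidence $1-\delta$. Uniform bounds of order $m^{-1/2}$ are known for many other forms of metric learning \cite{cao,verma,kozdoba,tatli}. Such bounds do not improve when the embedding fits the data well. Stability arguments give faster rates in that case, but only for particular algorithms \cite{lei}.

The best earlier uniform bound that we know for small training error comes from the optimistic rates of Srebro, Sridharan and Tewari \cite{sst}. Applied to disjoint pairs, together with Lemma~\ref{lem:rad} below, it gives a gap of order $\sqrt{\hat R\log^3 m/m}+\log^3m/m$. Sharper results cover special situations. The logarithms can be removed for Gaussian data \cite{zhou}. If $d\equiv0$, the problem is covariance estimation, where one logarithm suffices \cite{rudelson}. For large-margin halfspaces, Larsen and Schalburg \cite{larsen} proved a tight bound of the same shape as ours. Their loss involves one linear function at one scale. Ours involves residuals of all sizes and the norm of a vector of any dimension.

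We prove that the gap is at most of order $\sqrt{\hat R\log(e+1/\hat R)/m}+\log m/m$, for every distribution, bounded kernel, bounded target $d$ and output dimension (Theorem~\ref{thm:main}). This recovers the rate of \cite{rabadi} when the training error is of constant order, improves it whenever the training error tends to zero, and reaches $\log m/m$ for a perfect fit. The bound is optimal in all of its parameters at once (Theorem~\ref{thm:lower}). It also shows that independent noise in the measured distances costs only $O(1/m)$ (Corollary~\ref{cor:noise}).

The proof describes each hypothesis by a list of corrections at finer and finer accuracy, and charges all corrections to one potential. Burstein, Iosevich and Krause \cite{bik1,bik2} used this principle, with relative entropy as the potential, for restricted isometries and related problems. Our weighted union bound over descriptions is also of their type. The difficulty here is to find the potential. The usual one for matrices, von Neumann entropy \cite{tsuda}, has logarithmic range and would cost a second logarithm. We construct a potential of bounded range from log-determinants on subspaces that are adapted to the hypothesis and are themselves cheap to describe. Log-determinant regularizers are familiar from \cite{davis,christiano}. The new ingredient is this multiscale construction (Lemmas~\ref{lem:spaces}--\ref{lem:code}).

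\subsection{Preliminaries} \label{sec:prelim}

Let $K$ be a positive definite symmetric kernel on $\X$ with $K(x,x)\le q^2$ and a measurable feature map $\phi:\X\to\Hi$. The spaces $\Hi$ and $\Y$ are separable Hilbert spaces, of finite or infinite dimension. We study the class
$$
\Hc=\{x\mapsto w\phi(x)\ :\ w:\Hi\to\Y\text{ linear},\ \|w\|\le\Lambda\},
$$
where $\|w\|$ is the Hilbert--Schmidt (Frobenius) norm and $\Lambda,q>0$. Linear maps on a ball of radius $q$ are the case $\phi(x)=x$. The target $d:\X^2\to[0,\beta]$ is symmetric and measurable, and need not be a metric. Put
$$
B=2\Lambda q,\qquad M=\max\{B,\beta\},\qquad g_h(x,x')=\big(\|h(x)-h(x')\|-d(x,x')\big)^2\le M^2 .
$$
For i.i.d.\ points $x_1,\dots,x_m$ with $m\ge2$, let
$$
R(h)=\E\, g_h(x_1,x_2),\qquad \hat R(h)=\frac1{m^2}\sum_{i,j}g_h(x_i,x_j).
$$
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

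\begin{definition}[Rate function]
For $\rho\ge0$ and $0<\delta<1$, let
$$
\eps(\rho)=\sqrt{\frac{\rho}{m}\Big(B^2\log\Big(e+\frac{B^2}{\rho}\Big)+M^2\log\frac e\delta\Big)}+\frac{B^2\log m+M^2\log(e/\delta)}{m},
$$
where the square root is $0$ at $\rho=0$.
\end{definition}

The function $\eps$ is continuous and nondecreasing. It is subadditive because $\eps(\rho)/\rho$ is nonincreasing. Moreover,
\begin{equation}\label{eq:amgm}
\eps(\rho)\le\alpha\rho+C\eps(0)/\alpha\qquad(0<\alpha\le1).
\end{equation}
For $\rho\ge B^2/m$ this follows from $\log(e+B^2/\rho)\le3\log m$ and the AM--GM inequality. For smaller $\rho$ it follows by monotonicity.

The main theorem of \cite{rabadi} is stated for general classes, as $R(h)\le\hat R(h)+2\Ra_m(\G)+M\sqrt{2\log(1/\delta)/m}$, where $M^2$ bounds the loss. Two cautions are needed when comparing with it. First, homogeneity requires $M^2$ in the last term. Second, the complexity $\Ra_m(\G)$ is computed there with an independent sign for each pair, and this symmetrization is not valid in general. For example, take $d\equiv0$, the uniform distribution on $[0,1]$, and all measurable maps into $\{0,1\}$. There are at most $2^m$ loss patterns on a sample, so that average is $O(m^{-1/2})$, yet some $h$ has $\hat R(h)=0$ and $R(h)=1/2$. We use no result of \cite{rabadi}. For the linear and kernel classes, its intended conclusion $R(h)\le\hat R(h)+CM^2\sqrt{\log(e/\delta)/m}$ is true and follows from Theorem~\ref{thm:main}.

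Besides symmetrization for independent variables, we use the following standard facts.

\emph{Contraction} \cite{lt,meir}. If $T\subset\R^n$ is bounded and $\chi_i$ is $c_i$-Lipschitz, then $\E\sup_{t\in T}\sum_i\sigma_i\chi_i(t_i)\le\E\sup_{t\in T}\sum_i\sigma_ic_it_i$.

\emph{McDiarmid's inequality} \cite{blm}. If a function $Z$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then $Z\le\E Z+(t\sum_ic_i^2/2)^{1/2}$ with probability at least $1-e^{-t}$.

\emph{Concentration for pairs.} Let $\G$ be a pointwise separable class of functions on $\X^2$ with $|g|\le b$ and $\E g^2\le v$. Put
$$
n=\lfloor m/2\rfloor,\qquad \hat\E_ng=\frac1n\sum_{i\le n}g(x_{2i-1},x_{2i}),\qquad \mathsf Ug=\frac1{m(m-1)}\sum_{i\ne j}g(x_i,x_j),
$$
and $Z=\sup_{\G}|\hat\E_ng-\E g|$. For $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:conc}
\sup_{g\in\G}|\mathsf Ug-\E g|\le C\Big(\E Z+\sqrt{vt/m}+bt/m\Big).
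\end{equation}
Indeed, integrating the tail in Talagrand's inequality \cite[Theorem 12.5]{blm} bounds the $L_t$ norm of $Z$ by the right side. Since $\mathsf Ug$ is the average of $\hat\E_ng$ over all orderings of the sample, the left side has $L_t$ norm at most that of $Z$. This is Hoeffding's argument, as used in \cite{clv}. Markov's inequality now gives \eqref{eq:conc}.

\section{Theoretical analysis} \label{sec:theory}

On finitely many pairs, the distances induced by $h$ are described by a positive semidefinite matrix. The lemmas are stated in that language. Fix $z_1,\dots,z_n$ in the unit ball of $\R^N$, and write
$$
\A=\{A\succeq0:\tr A\le1\},\qquad \|z\|_A=\sqrt{\langle z,Az\rangle}\le\|z\|.
$$
For a subspace $Y$, let $A|_Y$ denote the compression of $A$ to $Y$. We begin with a global bound. Its proof writes the distance as an average of one-dimensional distances, in the spirit of \cite{kozdoba}.

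\begin{lemma}\label{lem:rad}
If $\chi_i:[0,1]\to\R$ is $c_i$-Lipschitz for each $i$, then
$$
\E\sup_{A\in\A}\sum_i\sigma_i\chi_i(\|z_i\|_A)\le2\Big(\sum_ic_i^2\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
By contraction we may take $\chi_i(t)=c_it$. If $\gamma$ is a centered Gaussian vector with covariance $A$, then $\|z\|_A=\sqrt{\pi/2}\,\E|\langle\gamma,z\rangle|$ and $\E\|\gamma\|\le1$. Hence
$$
\sum_i\sigma_ic_i\|z_i\|_A\le\sqrt{\pi/2}\sup_{\|u\|\le1}\sum_i\sigma_ic_i|\langle u,z_i\rangle| .
$$
By contraction again, the last supremum has mean at most $\E\|\sum_i\sigma_ic_iz_i\|\le(\sum_ic_i^2)^{1/2}$.
\end{proof}

Next we attach a system of subspaces to each matrix. The block $Y_b$ holds the directions that are first needed at accuracy $2^{-b}$. It is divided further according to how strongly $A$ stretches the projected points.

\begin{lemma}\label{lem:spaces}
For every $A\in\A$ there are mutually orthogonal subspaces $Y_{b,l}$, $1\le l\le b<\infty$, possibly zero, with the following properties. Put $Y_b=\bigoplus_lY_{b,l}$, $t_b=\tr A|_{Y_b}$ and $U_b=Y_1\oplus\dots\oplus Y_b$, with $U_b=\{0\}$ for $b\le0$. Let $P_b$ and $\Pi_{b,l}$ be the orthogonal projections onto $U_b$ and $Y_{b,l}$.
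\begin{enumerate}
\item[(a)] For all $i,b,l$, we have $\|z_i-P_bz_i\|_A\le2^{-b}$ and $\|\Pi_{b,l}z_i\|_A\le3\cdot2^{-l}\|\Pi_{b,l}z_i\|$.
\item[(b)] $4^{-b}\dim Y_b\le t_b$ and $\sum_l4^{-l}\dim Y_{b,l}\le2t_b$.
\item[(c)] Given $U_{b-1}$, the spaces $Y_{b,1},\dots,Y_{b,b}$ can be recovered, without knowing $A$, from a word of length at most $2\cdot4^bt_b$ over a fixed alphabet of size at most $(n+1)b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $U=U_{b-1}$. While the component $u$ of some $z_i$ orthogonal to $U$ has $\|u\|_A>2^{-b}$, adjoin $u$ to $U$ and record $i$. Let $Y_b$ be the span of the adjoined vectors. They are orthogonal and have norm at most one, so each contributes at least $4^{-b}$ to $t_b$. This proves the first parts of (a) and (b), and uses at most $4^bt_b$ symbols.

To divide $Y_b$, we maintain a chain $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_b=Y_b$ and let $Y_{b,l}$ be the orthogonal complement of $V_{l-1}$ in $V_l$. Initially $V_l=\{0\}$ for $l<b$. Perform and record the following moves, at levels $1\le l<b$, for as long as one is available.
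\begin{itemize}
\item \emph{Promotion $(i,l)$.} If $u=\Pi_{b,l+1}z_i$ has $\|u\|_A^2>2\cdot4^{-l}\|u\|^2$, replace $V_l$ by $V_l+\R u$.
\item \emph{Reset $l$.} If $\tr A|_{Y_{b,l}}<4^{-l}\dim Y_{b,l}$, replace $V_l$ by $V_{l-1}$.
\end{itemize}
Both moves preserve the inclusions. The quantity $\tr A|_{V_l}-4^{-l}\dim V_l$ starts at $0$, never exceeds $t_b$, and changes only through moves at level $l$. A reset increases it, and a promotion increases it by more than $4^{-l}$. So there are at most $4^lt_b$ promotions at level $l$. There are no more resets than promotions at that level, because a reset lowers $\dim V_l$. The process therefore stops after at most $2\sum_{l<b}4^lt_b\le4^bt_b$ moves. Replaying the record does not require $A$, which proves (c).

At the end no promotion is available. This gives the second part of (a) for $l\ge2$, and for $l=1$ it follows from $\|u\|_A\le\|u\|$. No reset is available either, so $\sum_{l<b}4^{-l}\dim Y_{b,l}\le t_b$. Adding $4^{-b}\dim Y_{b,b}\le t_b$ completes (b).
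\end{proof}

We now define the potential. Fix the subspaces given by Lemma~\ref{lem:spaces} for some $A$, and note that $\sum_bt_b\le1$. For $1\le l\le b$, let
$$
X_{b,l}=U_{2l-b-1}\oplus Y_{b,1}\oplus\dots\oplus Y_{b,l},
$$
so that $X_{b,b}=U_b$. The \emph{pieces} of $X_{b,l}$ are the pairs $(Y_k,k)$ with $1\le k\le 2l-b-1$ and the pairs $(Y_{b,k},k)$ with $1\le k\le l$. Summing over these pieces $(Y,k)$, put
$$
\lambda_{b,l}(Q)=\sum_{(Y,k)}2^{k-l}\tr Q|_Y,\qquad r_{b,l}=\sum_{(Y,k)}2^{k-l}4^{-k}\dim Y
$$
for $Q\in\A$. Finally, let
$$
\psi_{b,l}(Q)=4^{-l}\log\det\big(I+4^lQ|_{X_{b,l}}\big)-\lambda_{b,l}(Q),\qquad \Psi_j=\sum_{1\le l\le b\le j}\psi_{b,l}.
$$
Call $Q\in\A$ \emph{$j$-admissible} if the inequalities in Lemma~\ref{lem:spaces}(a) hold for all $b\le j$ with $Q$ in place of $A$. After squaring, these are linear constraints on $Q$. Both $\Psi_j$ and $j$-admissibility depend only on the subspaces with $b\le j$.

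\begin{lemma}\label{lem:potential}
\begin{enumerate}
\item[(a)] For $Q\in\A$ we have $-\lambda_{b,l}(Q)\le\psi_{b,l}(Q)\le r_{b,l}$. Moreover, $\sum_{b,l}\lambda_{b,l}(Q)\le4$ and $\sum_{b,l}r_{b,l}\le6$.
\item[(b)] If $Q$ is $j$-admissible, $\Delta$ is symmetric and $z\in\{z_1,\dots,z_n\}$, then
$$
|\langle P_jz,\Delta P_jz\rangle|\le C\big(\|P_jz\|_Q+2^{-j}\big)\sqrt{-\nabla^2\Psi_j(Q)[\Delta,\Delta]}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The log-determinant is nonnegative, which gives the lower bound. For a unit vector $v$ in a piece $(Y,k)$, the inequality $\log(1+x)\le\sqrt x$ gives
$$
4^{-l}\log(1+4^l\|v\|_Q^2)\le2^{-l}\|v\|_Q\le2^{k-l}\big(\|v\|_Q^2+4^{-k}\big).
$$
The upper bound follows from Hadamard's determinant inequality in an orthonormal basis adapted to the pieces.

For each $l>k$, the piece $(Y_k,k)$ occurs for $l-k$ values of $b$, so its total weight is $\sum_{l>k}(l-k)2^{k-l}=2$. The piece $(Y_{b,k},k)$ has total weight at most $\sum_{l\ge k}2^{k-l}=2$. The bounds on the two sums now follow from $\tr Q\le1$ and Lemma~\ref{lem:spaces}(b).

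(b) Let $H_{b,l}=Q|_{X_{b,l}}+4^{-l}I$ and $\eta_{b,l}=2^{-l}\|H_{b,l}^{-1/2}\Delta|_{X_{b,l}}H_{b,l}^{-1/2}\|_F$. Differentiating twice gives
$$
-\nabla^2\Psi_j(Q)[\Delta,\Delta]=\sum_{l\le b\le j}\eta_{b,l}^2 .
$$
Write $|u|_l=\|u\|_Q+2^{-l}\|u\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bilinear}
|\langle u,\Delta v\rangle|\le2^l\eta_{b,l}\,|u|_l\,|v|_l\qquad(u,v\in X_{b,l}).
\end{equation}

Put $s=\|P_jz\|_Q+2^{-j}\le3/2$, and let $a$ be the least positive integer with $2^{-a}\le s$. Then $a\le j$ and $s\le3\cdot2^{-a}$. For $a\le k\le j$, admissibility gives $\|P_kz\|_Q\le s+2^{-k}\le2s$. Hence
\begin{equation}\label{eq:head}
|P_kz|_l\le3s\qquad(a\le k\le j,\ l\ge a).
\end{equation}
Let $y_b=(P_b-P_{b-1})z$ and $y_{b,l}=\Pi_{b,l}z$. Then
$$
\langle P_jz,\Delta P_jz\rangle=\langle P_az,\Delta P_az\rangle+\sum_{b=a+1}^j\langle y_b,\Delta(P_b+P_{b-1})z\rangle .
$$
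By \eqref{eq:bilinear} on $X_{a,a}$ and \eqref{eq:head}, the first term has absolute value at most $27s\,\eta_{a,a}$.

Fix $a<b\le j$, and set
$$
p_b=\lfloor(b-a-1)/4\rfloor,\qquad l_b=b-p_b,\qquad k=b-2p_b-1 .
$$
Then $l_b>a$ and $a+2p_b\le k<b$. Write $(P_b+P_{b-1})z=2P_kz+v$, where $v\in U_b$ and $\|v\|\le2$. Admissibility gives $\|y_b\|_Q\le3\cdot2^{-b}$ and $\|v\|_Q\le4\cdot2^{-k}$. Thus $|y_b|_b\le4\cdot2^{-b}$ and $|v|_b\le5\cdot2^{-k}\le5\cdot4^{-p_b}s$. By \eqref{eq:bilinear} on $X_{b,b}$,
\begin{equation}\label{eq:near}
|\langle y_b,\Delta v\rangle|\le20s\,4^{-p_b}\eta_{b,b}.
\end{equation}

For the remaining term, note that $P_kz\in X_{b,l}$ whenever $l_b\le l\le b$, since then $2l-b-1\ge k$. Split $y_b=y'+\sum_{l>l_b}y_{b,l}$, where $y'\in X_{b,l_b}$. Admissibility gives $|y_{b,l}|_l\le4\cdot2^{-l}\|y_{b,l}\|$ and
$$
|y'|_{l_b}\le\|y_b\|_Q+\sum_{l>l_b}\|y_{b,l}\|_Q+2^{-l_b}\|y_b\|\le4\cdot2^{-l_b}\big(2^{-p_b}+\|y_b\|\big).
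$$
By \eqref{eq:bilinear} and \eqref{eq:head},
\begin{equation}\label{eq:far}
|\langle y_b,\Delta P_kz\rangle|\le12s\Big[\big(2^{-p_b}+\|y_b\|\big)\eta_{b,l_b}+\sum_{l>l_b}\|y_{b,l}\|\,\eta_{b,l}\Big].
\end{equation}
Each value of $p_b$ occurs for at most four values of $b$, and $\sum_b\|y_b\|^2=\sum_{b,l}\|y_{b,l}\|^2\le1$. Summing \eqref{eq:near} and \eqref{eq:far} over $b$ and applying the Cauchy--Schwarz inequality proves (b).
\end{proof}

Part (a) limits the total change of the potential. Part (b) shows that correcting an error of size $2^{-j}$ uses up an amount of order $4^{-j}$. Together they give the encoding.

\begin{lemma}\label{lem:code}
One can assign to every $A\in\A$ words $\omega_1(A),\omega_2(A),\dots$, where $\omega_j$ is over a fixed alphabet of size at most $n2^{j+1}$, such that their lengths satisfy
$$
\sum_{j\ge1}4^{-j}|\omega_j(A)|\le C,
$$
and $\max_i\big|\|z_i\|_A-\|z_i\|_{A'}\big|\le8\cdot2^{-j}$ whenever $A$ and $A'$ have the same first $j$ words.
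\end{lemma}

\begin{proof}
We maintain a compact convex set $\mathcal C\ni A$, initially $\A$. At stage $j$, begin $\omega_j$ with the word of Lemma~\ref{lem:spaces}(c) for $b=j$, and intersect $\mathcal C$ with the set of $j$-admissible matrices. Let $Q$ be a maximizer of $\Psi_j$ on $\mathcal C$, chosen by a rule that depends only on $\Psi_j$ and $\mathcal C$.

If $\big|\|z_i\|_Q-\|z_i\|_A\big|>4\cdot2^{-j}$ for some $i$, we make a \emph{correction}. Choose $1\le k\le2^j$ with $\|z_i\|_A\in[(k-1)2^{-j},k2^{-j}]$ and append the symbol $(i,k)$. Keep in $\mathcal C$ only the matrices whose value at $z_i$ lies in this interval, and recompute $Q$. The stage ends when no correction is possible. The alphabet has size at most $(n+1)j+n2^j\le n2^{j+1}$. The final $Q$ is determined by the first $j$ words, which gives the last assertion.

Consider a correction that replaces $Q$ by $Q'$, and put $s=\|P_jz_i\|_Q$ and $s'=\|P_jz_i\|_{Q'}$. We have $\big|\|z_i\|_Q-\|z_i\|_{Q'}\big|>3\cdot2^{-j}$, so admissibility gives $|s-s'|>2^{-j}$. Let $\Delta=Q'-Q$ and $Q_\tau=Q+\tau\Delta$ for $0\le\tau\le1$. Each $Q_\tau$ is $j$-admissible, and
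$$
|\langle P_jz_i,\Delta P_jz_i\rangle|=|s^2-s'^2|\ge2^{-j}\max\{s,s'\},\qquad \|P_jz_i\|_{Q_\tau}+2^{-j}\le2\max\{s,s'\}.
$$
By Lemma~\ref{lem:potential}(b), the function $\tau\mapsto\Psi_j(Q_\tau)$ has second derivative at most $-c4^{-j}$. Its derivative at $0$ is nonpositive, because $Q$ was a maximizer over a convex set containing $Q'$. So the correction lowers $\max_{\mathcal C}\Psi_j$ by at least $c4^{-j}/2$.

This maximum starts at $\Psi_0=0$. By Lemma~\ref{lem:potential}(a), it rises by at most $\sum_lr_{j,l}$ when stage $j$ begins, hence by at most $6$ in total. It is always at least $\Psi_j(A)\ge-4$. The decreases therefore add up to at most $10$. So every stage ends, and the corrections contribute at most $C$ to $\sum_j4^{-j}|\omega_j|$. The words describing the subspaces contribute at most $2\sum_jt_j\le2$.
\end{proof}

Each symbol in Lemma~\ref{lem:code} costs about $\log n$ bits. To replace $\log n$ by the logarithm of the inverse error, we apply the lemma to a subsample and allow a few exceptional points.

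\begin{lemma}\label{lem:nets}
For all $1\le j\le p$ there are a finite set $\mathcal N_{p,j}\subset\A$, a map $\pi_{p,j}:\A\to\mathcal N_{p,j}$, and weights $\ell_{p,j}\ge0$ with $\sum_{Q\in\mathcal N_{p,j}}e^{-\ell_{p,j}(Q)}\le1$, such that for every $A\in\A$:
\begin{enumerate}
\item[(a)] $\sum_{j\le p}4^{-j}\ell_{p,j}(\pi_{p,j}A)\le Cp$;
\item[(b)] $\big|\|z_i\|_A-\|z_i\|_{\pi_{p,j}A}\big|\le9\cdot2^{-j}$ for all but at most $2^{-6p}n$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw a sequence $T$ of $2^{20p}$ independent uniform indices from $\{1,\dots,n\}$. For $j\le p$ and $A,A'\in\A$, consider the function
$$
i\mapsto\Big(\big|\|z_i\|_A-\|z_i\|_{A'}\big|-8\cdot2^{-j}\Big)_+ .
$$
Let $W_j\ge0$ be the supremum over $A,A'$ of its mean over all indices minus its mean over $T$. Symmetrization, contraction and Lemma~\ref{lem:rad} give $\E W_j\le8\cdot2^{-10p}$. Fix $T$ with $\sum_{j\le p}W_j\le8p\,2^{-10p}\le2^{-7p}$.

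Apply Lemma~\ref{lem:code} to $(z_i)_{i\in T}$. Group the matrices by their first $j$ words, and let $\pi_{p,j}$ select one representative from each of the finitely many groups. For $A'=\pi_{p,j}A$ the function above vanishes on $T$, so its mean over all indices is at most $2^{-7p}$. Markov's inequality gives (b).

Put $\ell_{p,j}=16p\sum_{b\le j}(|\omega_b|+1)$. Each alphabet has size at most $2^{21p+1}\le e^{16p}/2$, so the sum of $e^{-16p(|\omega|+1)}$ over all its words is at most one. This gives the condition on the weights. Finally, (a) follows from Lemma~\ref{lem:code} and $\sum_{j\ge b}4^{-j}=\frac43\,4^{-b}$.
\end{proof}

We can now bound the Rademacher complexity of the hypotheses with small error.

\begin{lemma}\label{lem:local}
Let $\chi_i:[0,1]\to[0,\infty)$ be $1$-Lipschitz and $f_i(A)=\chi_i(\|z_i\|_A)$. Let $\rho>0$, and suppose that $\A_\rho=\{A\in\A:\sum_if_i(A)^2\le n\rho\}$ is nonempty. Then
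$$
\E\sup_{A\in\A_\rho}\sum_i\sigma_if_i(A)^2\le C\sqrt{n\rho\log(e+1/\rho)}.
$$
\end{lemma}

\begin{proof}
Let $J$ be the least positive integer with $4^{-J}\le\rho$, so $J\le C\log(e+1/\rho)$. Put $\tau_j=60\cdot2^{-j}$. For $t\ge0$,
$$
t^2=(t^2-\tau_0^2)_++\min\{t,\tau_J\}^2+\sum_{j=1}^J\theta_j(t),\qquad \theta_j(t)=\min\{t,\tau_{j-1}\}^2-\min\{t,\tau_j\}^2 .
$$
Fix $A^\circ\in\A_\rho$. Since $\chi_i\le f_i(A^\circ)+1$, the function $(\chi_i^2-\tau_0^2)_+$ vanishes if $f_i(A^\circ)<1$, and is $4f_i(A^\circ)$-Lipschitz otherwise. The function $\min\{\chi_i,\tau_J\}^2$ is $120\sqrt\rho$-Lipschitz. By Lemma~\ref{lem:rad}, these two parts contribute at most $C\sqrt{n\rho}$.

The function $\theta_j$ is $C2^{-j}$-Lipschitz, takes values in $[0,C4^{-j}]$, and vanishes on $[0,\tau_j]$. For a fixed index set $I$ and $x\ge0$, Lemma~\ref{lem:rad} and McDiarmid's inequality show that, with probability at least $1-e^{-x}$,
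\begin{equation}\label{eq:fixedset}
Z_j(I):=\sup_{A\in\A}\sum_{i\in I}\sigma_i\theta_j(f_i(A))\le C\sqrt{|I|}\,\big(2^{-j}+4^{-j}\sqrt x\big).
\end{equation}

We next cover the support of $i\mapsto\theta_j(f_i(A))$ by sets with short descriptions. For $A\in\A_\rho$ and $p\ge1$, write $\bar p=\max\{p,J\}$, $A_p=\pi_{\bar p,p}A$ and $\ell_p=\ell_{\bar p,p}(A_p)$. By Lemma~\ref{lem:nets}(a),
\begin{equation}\label{eq:lengths}
\sum_{j\le J}4^{-j}\ell_j\le CJ,\qquad \ell_1+\dots+\ell_p\le C\bar p\,4^p .
\end{equation}
For $j\le J$ and $p\ge2$, define
$$
I_j=\{i:f_i(A_j)>30\cdot2^{-j}\},\qquad G_p=\{i:|f_i(A_p)-f_i(A_{p-1})|>27\cdot2^{-p}\}.
$$
We bound their sizes with Lemma~\ref{lem:nets}(b). All but $2^{-6J}n$ members of $I_j$ satisfy $f_i(A)>21\cdot2^{-j}$, and each member of $G_p$ is exceptional for $A_p$ or for $A_{p-1}$. Hence
\begin{equation}\label{eq:sizes}
\sum_{j\le J}4^{-j}|I_j|\le\sum_if_i(A)^2+2^{-6J}n\le2n\rho,\qquad |G_p|\le C2^{-6\bar p}n .
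\end{equation}
For large $p$ there are no exceptional indices, so $f_i(A_p)\to f_i(A)$. If $i$ lies neither in $I_j$ nor in any $G_p$ with $p>j$, it follows that $f_i(A)\le57\cdot2^{-j}<\tau_j$. Put $G_{j,p}=G_p\setminus(I_j\cup\bigcup_{j<k<p}G_k)$. For fixed $j$, the sets $I_j$ and $G_{j,p}$ are disjoint and cover the support, so
\begin{equation}\label{eq:split}
\sum_i\sigma_i\theta_j(f_i(A))\le Z_j(I_j)+\sum_{p>j}Z_j(G_{j,p}).
\end{equation}

The set $I_j$ is determined by $A_j$, and $G_{j,p}$ is determined by $(A_1,\dots,A_p)$. Fix $u\ge0$. Apply \eqref{eq:fixedset} to $I_j$ with $x=u+j+\ell_j$, for every possible $A_j$. Apply it to $G_{j,p}$ with $x=u+j+p+\ell_1+\dots+\ell_p$, for every possible $(A_1,\dots,A_p)$. By the condition on the weights, the failure probabilities sum to at most $e^{-u}$. Outside the failure event, \eqref{eq:lengths}, \eqref{eq:sizes} and the Cauchy--Schwarz inequality give, for all $A\in\A_\rho$,
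\begin{align*}
\sum_{j\le J}Z_j(I_j)&\le C\Big(\sum_{j\le J}4^{-j}|I_j|\Big)^{1/2}\Big(\sum_{j\le J}\big[1+4^{-j}(u+j+\ell_j)\big]\Big)^{1/2}\le C\sqrt{n\rho(J+u)},\\
\sum_{j\le J}\sum_{p>j}Z_j(G_{j,p})&\le C\sqrt{n(1+u)}\sum_{p\ge2}2^{-3\bar p}\,2^p\sqrt{\bar p}\le C2^{-J}\sqrt{n(1+u)}\le C\sqrt{n\rho(1+u)} .
\end{align*}
Inserting these bounds into \eqref{eq:split} and integrating the tail in $u$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every distribution on $\X$, every $m\ge2$ and every $0<\delta<1$, with probability at least $1-\delta$, all $h\in\Hc$ satisfy
$$
|R(h)-\hat R(h)|\le C\,\eps\big(\min\{R(h),\hat R(h)\}\big).
$$
In particular,
$$
R(h)\le\hat R(h)+C\sqrt{\frac{\hat R(h)}{m}\Big(B^2\log\Big(e+\frac{B^2}{\hat R(h)}\Big)+M^2\log\frac e\delta\Big)}+C\,\frac{B^2\log m+M^2\log\frac e\delta}{m}.
$$
\end{theorem}

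\begin{proof}
Rescale $h$ and $d$ so that $B=1\le M$. Write $L(\rho)=\log(e+1/\rho)$, $t=\log(e/\delta)$ and $n=\lfloor m/2\rfloor$. Let $z_i=(\phi(x_{2i-1})-\phi(x_{2i}))/(2q)$ for $i\le n$. For $h=w\phi$, let $A$ be the compression of $w^*w/\Lambda^2$ to the span of the $z_i$. Then $A\in\A$ and $\|h(x_{2i-1})-h(x_{2i})\|=\|z_i\|_A$. So Lemma~\ref{lem:local} applies to these pairs, with $\chi_i(s)=|s-d(x_{2i-1},x_{2i})|$.

Let $\rho_*=\inf_{\Hc}R+1/m$, and fix $h_0$ with $R(h_0)\le\rho_*$. For $\rho\ge\rho_*$, put
$$
\G_\rho=\{g_h-g_{h_0}:R(h)\le\rho\},\qquad Z_\rho=\sup_{g\in\G_\rho}|\hat\E_ng-\E g| .
$$
Since $|\sqrt{g_h}-\sqrt{g_{h_0}}|\le1$, every $g\in\G_\rho$ satisfies $|g|\le2M$ and $\E g^2\le4\rho$. If $R(h)\le\rho$, then $\hat\E_ng_h\le\hat\rho:=\rho+\hat\E_ng_{h_0}+Z_\rho$. Here $L(\hat\rho)\le L(\rho)$ and $\E\hat\rho\le2\rho+\E Z_\rho$. Since $0\in\G_\rho$, symmetrization, Lemma~\ref{lem:local} and Jensen's inequality give
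$$
\E Z_\rho\le\frac4n\,\E\sup_{R(h)\le\rho}\sum_{i\le n}\sigma_ig_h(x_{2i-1},x_{2i})\le C\sqrt{\frac{(2\rho+\E Z_\rho)L(\rho)}{m}} .
$$
Therefore $\E Z_\rho\le C\big(\sqrt{\rho L(\rho)/m}+L(\rho)/m\big)$.

Consider the levels $\rho_k=2^{-k}(2\rho_*+2)$, for those integers $k\ge0$ with $\rho_k\ge\rho_*$. They satisfy $L(\rho_k)\le3\log m$. They also satisfy $2^k\le2+2/\rho_k$, so $k\le CL(\rho_k)$. Put $t_k=t+2\log(k+2)$. Then $t_k\le t+C\sqrt{L(\rho_k)}$, and hence
$$
t_k\le Mt_k\le C\big(L(\rho_k)+M^2t\big).
$$
By \eqref{eq:conc}, with probability at least $1-e^{-t_k}$ we have $\sup_{\G_{\rho_k}}|\mathsf Ug-\E g|\le C\eps(\rho_k)$. We also apply \eqref{eq:conc} to the single function $g_{h_0}$, for which $b=M^2$, $v=M^2\rho_*$ and $\E Z\le\sqrt{v/n}$. This gives $|\mathsf Ug_{h_0}-R(h_0)|\le C\eps(\rho_*)$ with probability at least $1-e^{-t}$. All these events hold together with probability at least $1-\delta$.

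Every $h$ has $R(h)\le2R(h_0)+2\le\rho_0$. So some level satisfies $\max\{R(h),\rho_*\}\le\rho_k\le2(R(h)+1/m)$. Also $|\hat R(h)-\mathsf Ug_h|\le M^2/m\le\eps(0)$. By subadditivity and \eqref{eq:amgm},
$$
|R(h)-\hat R(h)|\le C\eps(R(h)).
$$
Finally, suppose that $x=R(h)-\hat R(h)>0$. Then $x\le C\eps(\hat R(h))+C\eps(x)$. By \eqref{eq:amgm}, the last term is at most $x/2+C'\eps(0)$ for an absolute constant $C'$. Hence $x\le2(C+C')\,\eps(\hat R(h))$.
\end{proof}

The proof uses only that the square root of the loss is bounded by $M\ge B$ and is $1$-Lipschitz in the learned distance. It therefore also covers the contrastive loss of \cite{hadsell}, with labels treated as part of the points. The following form of the bound shows the fast rate directly.

\begin{corollary}\label{cor:fast}
With probability at least $1-\delta$, for all $h\in\Hc$ and all $0<\alpha\le1$,
$$
R(h)\le(1+\alpha)\hat R(h)+C\,\frac{\Lambda^2q^2\log m+\max\{\Lambda q,\beta\}^2\log(e/\delta)}{\alpha m}.
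$$
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with \eqref{eq:amgm}, applied with a small constant multiple of $\alpha$.
\end{proof}

For linear maps $q$ is the radius of the data, and for the RBF kernel $q=1$. In applications the distances are often measured with error. The training error then stays large even when $d$ is represented exactly, but the fast rate persists.

\begin{corollary}\label{cor:noise}
Suppose that $\D_{ij}=d(x_i,x_j)+\xi_{ij}$, with $\xi_{ij}=\xi_{ji}$ and $\xi_{ii}=0$. Assume that, given the sample, the $\xi_{ij}$ with $i<j$ are independent, centered and bounded by $\nu$ in absolute value. Let $\hat h$ minimize $\sum_{i,j}(\|h(x_i)-h(x_j)\|-\D_{ij})^2$ over $\Hc$, and let $R^*=\inf_{\Hc}R$. With probability at least $1-2\delta$,
$$
R(\hat h)\le R^*+C\eps(R^*)+C\,\frac{\nu B\sqrt{\log(e/\delta)}}{m}.
$$
\end{corollary}

\begin{proof}
Up to a term that does not depend on $h$, the objective is $m^2(\hat R(h)-F(h))$, where $\hat R$ is computed from $d$ and $F(h)=4m^{-2}\sum_{i<j}\xi_{ij}\|h(x_i)-h(x_j)\|$. Let $W=\sup_{\Hc}F-\inf_{\Hc}F$, and condition on the sample. Symmetrization and Lemma~\ref{lem:rad}, applied to all $\binom m2$ differences, give $\E W\le C\nu B/m$. Each $\xi_{ij}$ affects $W$ by at most $C\nu B/m^2$. By McDiarmid's inequality, $W\le C\nu B\sqrt{\log(e/\delta)}/m$ with probability at least $1-\delta$.

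On the event of Theorem~\ref{thm:main}, $\hat R(\hat h)\le\inf_{\Hc}\hat R+W\le R^*+C\eps(R^*)+W$. Applying the theorem to $\hat h$, and using subadditivity and \eqref{eq:amgm}, gives $R(\hat h)\le R^*+C(\eps(R^*)+W)$.
\end{proof}

It remains to show that no term of $\eps$ can be reduced. The argument is of the coupon collector type, which is also used for margin lower bounds \cite{gkl}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\Lambda,q>0$, $\beta\ge0$, $e^{-m/4}\le\delta\le e^{-27}$ and $0\le\rho\le M^2$. Take the linear kernel and $\Y=\R$. There are a distribution on a Euclidean ball of radius $q$ and a pseudometric $d\le\beta$ such that, with probability at least $\delta$, some $h\in\Hc$ satisfies
$$
\hat R(h)\le\rho\qquad\text{and}\qquad R(h)-\hat R(h)\ge c\,\eps(\rho).
$$
\end{theorem}

\begin{proof}
Let $0\le r\le1/4$ and $27\le t\le m/4$. We claim that there is $0<p\le\max\{r,t/m\}$ such that the frequency $\hat p$ of an event of probability $p$ in $m$ trials satisfies
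\begin{equation}\label{eq:binom}
\hat p\le r\qquad\text{and}\qquad p-\hat p\ge\tfrac16\big(\sqrt{rt/m}+t/m\big)
\end{equation}
with probability at least $e^{-t}$. If $r\le t/m$, take $p=t/(2m)$ and use $\Pr(\hat p=0)\ge e^{-2pm}$. Otherwise take $p=r$ and $\gamma=\sqrt{t/(9rm)}$. The claim then follows from the reverse Chernoff bound of \cite{klein}, which states that $\Pr(\hat p\le(1-\gamma)p)\ge e^{-9\gamma^2pm}$ whenever $\gamma,p\in(0,1/2]$ and $\gamma^2pm\ge3$.

Suppose that a point has mass $p$, and that $g_h$ equals $a$ when exactly one of its arguments is that point and vanishes otherwise. Then $R(h)=2ap(1-p)$ and $\hat R(h)=2a\hat p(1-\hat p)$. Since $p\le1/4$, the event \eqref{eq:binom} implies
\begin{equation}\label{eq:gap}
\hat R(h)\le2ar,\qquad R(h)-\hat R(h)\ge\tfrac a6\big(\sqrt{rt/m}+t/m\big).
\end{equation}

\emph{The terms containing $M$.} Take $r=\rho/(4M^2)$ and $t=\log(1/\delta)$. Put mass $p$ on $qe_1$ and the rest on $0$. If $\beta\ge\Lambda q$, let $h=0$ and $d(x,x')=\beta\,\mathbf 1\{x\ne x'\}$. Otherwise let $h(x)=\Lambda\langle e_1,x\rangle$ and $d\equiv0$. In both cases $M^2/4\le a\le M^2$. By \eqref{eq:gap}, with probability at least $\delta$, we have $\hat R(h)\le\rho$ and a gap of at least
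\begin{equation}\label{eq:lowerM}
c\Big(\sqrt{\rho M^2\log(e/\delta)/m}+M^2\log(e/\delta)/m\Big).
\end{equation}

\emph{The terms containing $B$.} Now take $r=\rho/B^2$, $\mu=\min\{m,1/r\}$ and $t=\frac12\log\mu$. These terms contribute to $\eps(\rho)$ at most
\begin{equation}\label{eq:lowerB}
B^2\bigg(\sqrt{\frac{r\log(e+1/r)}m}+\frac{\log m}m\bigg)\le CB^2\bigg(\sqrt{\frac{r\log(e+\mu)}m}+\frac{\log(e+\mu)}m\bigg).
\end{equation}
To check the inequality, note that both sides have order $B^2\log m/m$ if $r\le1/m$. For larger $r$ the square roots agree, and we use $\log m\le2\log\mu$ if $r\le m^{-1/2}$, and $\log m/m\le C\sqrt{r/m}$ otherwise.

If $t<27$, then \eqref{eq:lowerB} is at most a constant times \eqref{eq:lowerM}, and we are done. If $t\ge27$, then $r\le1/4$ and $t\le m/4$, so the claim applies and gives $p\le te^{-2t}$. Let $N=\lfloor1/p\rfloor\ge e^t$. Put mass $p$ on each of $qe_1,\dots,qe_N$ and the rest on $0$. Let $d\equiv0$ and $h_k(x)=\Lambda\langle e_k,x\rangle$, so that $a=B^2/4$.

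The event \eqref{eq:binom} is a lower tail event, and multinomial counts are negatively associated \cite{joag}. Hence the probability that it fails at all $N$ points is at most the product of the individual failure probabilities, which is at most $(1-e^{-t})^N\le1/e$. So with probability at least $1-1/e\ge\delta$, some $h_k$ satisfies \eqref{eq:gap}. Its training error is at most $\rho$, and its gap is at least a constant times \eqref{eq:lowerB}. Choosing the better of the two constructions proves the theorem.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

For kernel embeddings of bounded norm, the worst-case generalization gap among hypotheses with training error at most $\rho$ has order $\eps(\rho)$. It ranges from $m^{-1/2}$ for a poor fit to $\log m/m$ for an exact one, and depends on neither the dimension of the features nor that of the embedding. The range $\beta$ of the target distances enters only through the confidence terms. The lower bound concerns guarantees that hold for all hypotheses at once, and does not rule out a particular learning rule that avoids the remaining logarithm.

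\end{document}
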